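# An Oracle Inequality over All Exchangeable Priors for Partitioning the Values of Categorical Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MODL criterion of Boullé (2005) selects the most probable grouping of the values of a categorical attribute under one particular prior. We give a criterion that is also exactly Bayes optimal for an explicit prior, and whose risk is controlled under every exchangeable prior at once. Consider $I$ values with arbitrary frequencies, $J$ classes, $n$ instances and a parameter $\varepsilon\in(0,1)$. Let $R$ be the least expected number of misplaced values for a method that knows the prior but sees each class label only with probability $1-\varepsilon$. Our grouping uses all the labels and does not know the prior. It misplaces on average at most
$$(80+6/\varepsilon)\big(R\log(e\bar KI/R)+8J\bar K\log(n+1)\big)$$
values, where $\bar K$ is the prior mean of the number of groups. No condition on the separation or the sizes of the groups is needed, and the factor $1/\varepsilon$ is necessary up to a logarithm. The MODL criterion satisfies no such bound: on some two-class patterns it misplaces a proportion of the values arbitrarily close to one, although the new criterion recovers the partition exactly with probability tending to one.

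**Keywords:** data preparation, grouping, Bayesianism, model selection, oracle inequality

## 1 Introduction

Attributes such as postal codes or product identifiers take many values, and these are often merged into a few groups before a classifier is trained. Classical methods merge values by chi-square tests (Kass, 1980) or optimize an impurity measure (Breiman et al., 1984). Boullé (2005) treats the question as Bayesian model selection. His main theorem gives a closed-form criterion, MODL, whose minimizer is the most probable grouping under a three-stage uniform prior. The theorem does not say how good this grouping is when the data come from another prior.

Guarantees of that kind have since been obtained in neighbouring settings. For linear models, Stokell et al. (2021) and Behdin et al. (2026) recover groups of categorical levels under a minimum separation condition. For mixtures, Lu and Zhou (2016) and Gao and Zhang (2022) obtain optimal error exponents for iterative algorithms. The closest result is that of Dreveton et al. (2024), who show that the optimal exponent is the Chernoff information and attain it in exponential families. Their upper bound is asymptotic. It requires a known number of groups of comparable sizes, a good initial partition, and regularity and separation conditions. Gassiat et al. (2023) study the Bayes risk of clustering and bound the excess risk of a plug-in rule in identifiable hidden Markov models. For criteria based on the classification likelihood (Biernacki et al., 2000), Baudry (2015) proves consistency for the number of groups that is best for the population criterion, which need not be the true number.

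In this paper we change the prior on partitions in the MODL criterion and strengthen its optimality theorem. The new criterion remains exactly Bayes optimal for its own prior. Under any other exchangeable prior, its risk is bounded in terms of the Bayes risk of that prior on slightly thinned data. The bound holds for every sample size, with an unknown number of groups, arbitrary group sizes, arbitrary value frequencies and arbitrary class distributions. To our knowledge, no earlier guarantee for grouping has this generality. The price is a logarithmic factor, an additive term, and an optimization problem that we solve in polynomial time, up to a harmless error, only for bounded numbers of classes and groups.

Several ingredients are borrowed. Coding a partition through its group sizes is the idea behind the classification likelihood. Multiplying a description length by a factor larger than one goes back to Barron and Cover (1991). We control the dependence of the fitted model on the data by mutual information, as do Xu and Raginsky (2017) and Bu et al. (2020). We also use a form of Shearer's inequality (see Madiman and Tetali, 2010). The principle that repeated observations determine a latent variable appears in Vandermeulen and Scott (2019), and in an approximate entropic form in Wentworth and Lorell (2025).

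Section 2 defines the criterion and states the main theorem. Section 3 derives its behavior on artificial patterns and compares it with MODL. All proofs are in Appendix A.

## 2 The Grouping Method

This section introduces the criterion, its guarantee and a way to optimize it.

### 2.1 Presentation

Two informal remarks motivate the construction. Under the three-stage prior, passing from $K$ to $K+1$ groups costs about $I\log(1+1/K)$, whichever group is split. Splitting a homogeneous group according to its sampling noise improves the fit in proportion to the size of that group. A large group is therefore split as soon as enough other groups are present. We avoid this by making the cost of a partition depend on its group sizes.

We also multiply this cost by a factor slightly larger than one. The selected groups must then be worth their cost even when a small part of the labels is discarded. The proof shows that such groups cannot be made of sampling noise.

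### 2.2 Definition of a Grouping Model

We keep the model space of Boullé (2005).

**Definition 1:** A *grouping model* consists of a partition $\pi$ of the values into nonempty groups, together with the count of each class in each group. Given the model, all sequences of class labels with these counts are equally probable.

**Notations:**

- $I$: number of values; $J\ge2$: number of classes
- $n_i\ge1$: number of instances of value $i$, regarded as fixed
- $n=\sum_i n_i$ and $\ell=\log(n+1)$; logarithms are natural
- $X_i$: sequence of the $n_i$ class labels of value $i$
- $K(\pi)$: number of groups of $\pi$
- $I_k$, $N_k$, $N_{kj}$: numbers of values, of instances, and of instances of class $j$ in group $k$
- $d(\pi,\pi')$: least number of values that must change group to turn $\pi$ into $\pi'$

The distance $d$ equals $I$ minus the largest total overlap of a one-to-one matching between groups of $\pi$ and groups of $\pi'$. We also put
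$$W(\pi)=\sum_k\log\binom{N_k+J-1}{J-1}+\sum_k\log\frac{N_k!}{N_{k1}!\cdots N_{kJ}!}.$$

### 2.3 Evaluation of a Grouping Model

Let $B(I,K)$ be the number of partitions of $I$ values into at most $K$ groups. Theorem 1 of Boullé (2005) states that the most probable model under the three-stage prior minimizes
$$c_{\rm MODL}(\pi)=\log I+\log B(I,K(\pi))+W(\pi).$$
We replace the first two terms.

**Definition 2:** Let $0<\varepsilon<1$ and $\lambda=1/(1-\varepsilon/2)$. The *tempered prior* is defined as follows:

1. the probability of a partition $\pi$ is proportional to $\big[(n+1)^{-5JK(\pi)}\prod_kI_k!/I!\big]^{\lambda}$;
2. given the partition, the vectors of class counts of the groups are independent, and each is uniform over its possible values.

Next we describe the priors under which the method is assessed.

**Definition 3:** An *elementary prior* is given by a number $K$, proportions $w_1,\dots,w_K$ summing to one such that each $Iw_a$ is a positive integer, and class distributions $p_1,\dots,p_K$. The sequence $(Z_1,\dots,Z_I)$ is uniform among those in which each $a$ occurs $Iw_a$ times. Given this sequence, all class labels are independent, and those of value $i$ have law $p_{Z_i}$. The true partition $\pi^*$ is the one induced by the $Z_i$. An *exchangeable prior* is any mixture of elementary priors.

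These are the priors on partitions and class distributions that are invariant under permutations of the values. They include all finite mixture models.

**Definition 4:** The *thinned Bayes risk* $R_\varepsilon(Q)$ of a prior $Q$ is the minimum of $\mathbb E\,d(\tilde\pi,\pi^*)$ over all methods $\tilde\pi$ that know $Q$ and observe the data after each class label has been erased independently with probability $\varepsilon$.

**Theorem 1:** *Let $0<\varepsilon<1$, and let $\hat\pi$ minimize, over all partitions, the criterion*
$$c_\varepsilon(\pi)=\lambda\Big[5JK(\pi)\,\ell+\log\frac{I!}{\prod_kI_k!}\Big]+W(\pi).$$

*(a) With its observed counts, $\hat\pi$ is a most probable model given the data under the tempered prior.*

*(b) Let $Q$ be any exchangeable prior, with $\bar K=\mathbb E K$ and $R=R_\varepsilon(Q)$. Under $Q$,*
$$\mathbb E\,d(\hat\pi,\pi^*)\le\Big(80+\frac6\varepsilon\Big)\Big(R\log\frac{e\bar KI}{R}+8J\bar K\ell\Big),$$
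$$\mathbb E\,K(\hat\pi)\le3\bar K+\frac{R}{J\ell}\log\frac{e\bar KI}{R},$$
*where the terms containing $R$ are zero when $R=0$.*

Part (a) is the counterpart of Boullé's theorem, and part (b) is the improvement. When $Q$ is elementary, the competing method knows the number of groups, their sizes and their class distributions. Our criterion uses none of this information.

The first bound is informative when both terms in its second factor are small compared with $\varepsilon I$. Some symmetry of $Q$ is unavoidable, because a prior concentrated on any one partition has Bayes risk zero.

### 2.4 Optimization of a Grouping Model

The proof uses only that the selected partition costs no more than the true one. If a method guarantees $c_\varepsilon(\hat\pi)\le c_\varepsilon(\pi^*)+\Delta$, the first bound in (b) holds with $\Delta$ added to its second factor. This allows the following algorithm, given an upper bound $K_0$ on the number of groups.

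- Enumerate all tables $(I_k,N_{k1},\dots,N_{kJ})_k$ that have at most $K_0$ rows, positive $I_k$ summing to $I$, and positive $N_k$ summing to $n$.
- For each table, put $v_k=I_k/I$ and $q_k(j)=N_{kj}/N_k$. Assign each value $i$ to a row minimizing $-\lambda\log v_k-\log q_k(X_i)$, where $q_k(X_i)$ is the product of $q_k$ over the labels of $i$.
- Among the partitions obtained, return one with the least $c_\varepsilon$.

**Proposition 1:** *The algorithm examines at most $K_0(n+1)^{(J+1)K_0}$ tables. Under every exchangeable prior with $K\le K_0$, its output satisfies the first bound of Theorem 1(b), with $8$ replaced by $10$.*

## 3 Behavior on Artificial Patterns

Boullé (2005) studies mixture and noise patterns by simulation. We treat patterns of these kinds analytically.

### 3.1 The Mixture Pattern

Consider an elementary prior with $K\ge2$, and suppose that every value has $m$ instances. The smallest Chernoff information between two groups is
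$$C=\min_{a\ne b}\ \sup_{0<s<1}\Big(-\log\sum_jp_a(j)^sp_b(j)^{1-s}\Big).$$

**Corollary 1:** *In this setting, put $y=-m\log(\varepsilon+(1-\varepsilon)e^{-C})$. Then*
$$\frac{\mathbb E\,d(\hat\pi,\pi^*)}{I}\le\Big(80+\frac6\varepsilon\Big)K\Big((1+y)e^{-y}+\frac{8J\ell}{I}\Big).$$

We have $mC\ge y\ge mC-\varepsilon m(e^C-1)$. For bounded $C$ and $\varepsilon=1/m$ with $m\geq 2$, the bound is therefore
$$O\big(mK(1+mC)e^{-mC}+mJK\ell/I\big).$$
Dreveton et al. (2024, Theorem 1) show that the minimax error rate is at least $e^{-(1+o(1))mC}$ when $mC/\log K\to\infty$. Our first term has this exponent whenever $mC/\log(mK)\to\infty$, whatever the group sizes.

The same lower bound shows that, for fixed class distributions, the minimax number of errors diverges when $mC\le(1-\eta)\log I$ for some $\eta>0$. Above this threshold, the additive term can be removed.

**Theorem 2:** *Fix $J$, $K\ge2$, $\varepsilon$, constants $\omega,\eta>0$, and distinct class distributions $p_1,\dots,p_K$ with positive entries. Let $I\to\infty$, with all $w_a\ge\omega$, all $n_i=m$, $mC\ge(1+\eta)\log I$ and $\log m=o(I)$. Then $\hat\pi=\pi^*$ with probability tending to one.*

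### 3.2 The Unbalanced Pattern

The next result shows that the MODL criterion had to be changed.

**Theorem 3:** *Let $0<\theta<1/2$. There are $K$, $\omega>0$, distinct two-class distributions $p_1,\dots,p_K$ with positive entries, and, for all large $I$, proportions $w_a\ge\omega$ with the following property. If all $n_i=m$ and $I,m\to\infty$ with $\log m=o(I)$, then with probability tending to one every minimizer $\pi_0$ of $c_{\rm MODL}$ satisfies*
$$d(\pi_0,\pi^*)\ge(1-2\theta)I.$$

On this pattern, the right side of the first bound in Theorem 1(b) is $o(I)$ for fixed $\varepsilon$. Hence MODL satisfies no such bound, whatever the constants. If moreover $mC\ge(1+\eta)\log I$, Theorem 2 shows that the new criterion recovers the partition exactly with probability tending to one.

### 3.3 The Noise Pattern

Comparing pure noise with pure groups shows that the competitor must be given thinned data.

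**Theorem 4:** *Let $J=2$ and all $n_i=1$. For every grouping method $\tilde\pi$ that uses the full data, there is an exchangeable prior $Q$ with $K\le2$ such that $R_\varepsilon(Q)\le\varepsilon I/2$ for all $0\le\varepsilon<1$, while*
$$\mathbb E\,d(\tilde\pi,\pi^*)\ge(I-\sqrt I)/4.$$

Letting $I\to\infty$ shows that no method satisfies the first bound of Theorem 1(b) with a leading factor below $1/(2\varepsilon\log(4e/\varepsilon))$. It also shows that no finite factor is possible at $\varepsilon=0$.

## 4 Conclusion

One explicit prior yields a grouping whose risk is controlled by the thinned Bayes risk of every exchangeable prior. The three-stage prior does not have this property.

We have not shown that the logarithmic factor or the additive term in Theorem 1 is optimal. The constants are conservative, and we report no experiments. It also remains open whether the guarantee can be attained in polynomial time when the numbers of groups and classes are unbounded.

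## Appendix A

We collect some inequalities and then prove the results in order.

### A.1 Counting and entropy inequalities

We write $H$ for entropy, $\mathrm{MI}$ for mutual information, $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, and $h_2$ for binary entropy. For a class distribution $p$ and a sequence $x$, $p(x)$ denotes the product of the probabilities of the entries of $x$.

For counts $m_1,\dots,m_r$ with sum $m$, the method of types (Cover and Thomas, 2006, Section 11.1) gives
$$\binom{m+r-1}{r-1}^{-1}\prod_j(m/m_j)^{m_j}\le\frac{m!}{\prod_jm_j!}\le\prod_j(m/m_j)^{m_j}.$$
The binomial coefficient is at most $(m+1)^{r-1}$. Put
$$\Gamma(\pi)=\sum_kI_k\log\frac I{I_k},\qquad\Phi(\pi)=\sum_{k,j}N_{kj}\log\frac{N_k}{N_{kj}}.$$
Since $I\le n$,
$$\Gamma-K(\pi)\ell\le\log\frac{I!}{\prod_kI_k!}\le\Gamma,\qquad\Phi\le W\le\Phi+K(\pi)(J-1)\ell.\tag{1}$$
The second pair of inequalities also holds group by group.

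Every discrete variable $V$ satisfies
$$1-\max_v\mathbb P(V=v)\le H(V).\tag{2}$$
Also, $\sum(\sqrt P-\sqrt{P'})^2\le D(P\|P')$, so that for every event $E$,
$$\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le\sqrt{D(P\|P')}.\tag{3}$$

Let $X^t$ denote the sequence $X$ after each entry has been erased with probability $t$, independently of everything else. The same superscript denotes the effect of erasure on a law.

**Lemma 1:** *Let $V$ be a finitely valued random variable, $X=(Y_1,\dots,Y_m)$ a sequence of class labels, and $\mu$ a product law. Then*
$$\varepsilon H(V)\le H(V\mid X^\varepsilon)+D(P_X\|\mu).$$

**Proof:** Let $P$ be any law of $X$, and let $M$ be a set of positions. The chain rule and convexity give
$$D(P_M\|\mu_M)\le\sum_{s\in M}\mathbb E\,D(P_{Y_s\mid Y_1,\dots,Y_{s-1}}\|\mu_s).$$
The sum over all positions equals $D(P\|\mu)$. Averaging over the set $M$ of unerased positions gives $D(P^\varepsilon\|\mu^\varepsilon)\le(1-\varepsilon)D(P\|\mu)$. Apply this to the laws of $X$ given $V$ and average:
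$$\mathrm{MI}(V;X^\varepsilon)\le\mathbb E\,D(P_{X^\varepsilon|V}\|\mu^\varepsilon)\le(1-\varepsilon)\big(\mathrm{MI}(V;X)+D(P_X\|\mu)\big).$$
The left side is $H(V)-H(V\mid X^\varepsilon)$, and $\mathrm{MI}(V;X)\le H(V)$. ∎

### A.2 Proof of Theorem 1

For (a), a model whose counts disagree with the data has posterior probability zero. For any other model, the prior probability of the counts times the probability of the data is $e^{-W(\pi)}$. Its posterior probability is thus proportional to $e^{-c_\varepsilon(\pi)}$.

For (b), fix an elementary prior until the end of Step 5. We assume only that $\hat\pi$ is a function of the data with $c_\varepsilon(\hat\pi)\le c_\varepsilon(\pi^*)+\Delta$, for a constant $\Delta\ge0$.

Put $\hat K=K(\hat\pi)$. Number the groups of $\hat\pi$ by a fixed rule, and let $U_i$ be the group of value $i$. Let $\Psi$ be the table $(I_u,N_{u1},\dots,N_{uJ})_{u\le\hat K}$ of $\hat\pi$. It determines $v_u=I_u/I$ and $q_u(j)=N_{uj}/N_u$.

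Draw $T$ uniformly from $\{1,\dots,I\}$, independently of everything else, and put $(Z,U,X)=(Z_T,U_T,X_T)$. For sequences $x$ of length $m$, define the true and fitted laws
$$A_m(a,x)=w_ap_a(x),\qquad B_m(u,x)=v_uq_u(x).$$
Given $T=i$, the pair $(Z,X)$ has law $A_{n_i}$. We work with four quantities:
$$\gamma=\mathbb E\,D(P_{Z,X|\Psi,T}\|A_{n_T}),\qquad\beta=\mathbb E\,D(P_{U,X|\Psi,T}\|B_{n_T}),$$
$$h=H(Z\mid T,X^\varepsilon),\qquad g=H(U\mid\Psi,T,X^\varepsilon).$$
Finally, put $r=(7JK\ell+\Delta)/I$ and $\delta=h+r$.

**Step 1: the table carries little information.** There are at most $(n+1)^{(J+1)k}$ tables with $k$ rows, and $\sum_{k\ge1}(n+1)^{-k}\le1$. Hence $H(\Psi)\le(J+2)\ell\,\mathbb E\hat K$.

Write $V_i=(Z_i,X_i)$. By (1),
$$\sum_iH(V_i)-H(V_1,\dots,V_I)=\sum_iH(Z_i)-H(Z_1,\dots,Z_I)\le K\ell.\tag{4}$$
Since $\sum_iH(V_i\mid\Psi)\ge H(V_1,\dots,V_I\mid\Psi)$, it follows that
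$$I\gamma=\sum_i\mathrm{MI}(\Psi;V_i)\le H(\Psi)+K\ell\le(J+2)\ell\,\mathbb E\hat K+K\ell.\tag{5}$$

**Step 2: the basic inequality.** Define the affine function
$$F(t)=\mathbb E\log\frac{w_Z}{v_U}+(1-t)\,\mathbb E\log\frac{p_Z(X)}{q_U(X)}.$$
Divide the assumption on $\hat\pi$ by $\lambda$ and use (1):
$$\Gamma(\hat\pi)+(1-\tfrac\varepsilon2)\Phi(\hat\pi)+(5J-1)\hat K\ell\le\Gamma(\pi^*)+(1-\tfrac\varepsilon2)\Phi(\pi^*)+(6J-1)K\ell+\Delta.$$
Here
$$\Gamma(\hat\pi)=-\sum_i\log v_{U_i},\qquad\Phi(\hat\pi)=-\sum_i\log q_{U_i}(X_i),$$
$$\Gamma(\pi^*)=-\sum_i\log w_{Z_i},\qquad\Phi(\pi^*)\le-\sum_i\log p_{Z_i}(X_i).$$
The last inequality holds because empirical frequencies maximize the likelihood. Taking expectations gives
$$IF(\varepsilon/2)\le(6J-1)K\ell+\Delta-(5J-1)\ell\,\mathbb E\hat K.\tag{6}$$
We add twice (5). Since $5J-1\ge2(J+2)$ and $6J+1\le7J$,
$$F(\varepsilon/2)+2\gamma\le r.\tag{7}$$

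Each label survives erasure with probability $1-t$, and the probabilities of the erasure pattern cancel in a ratio. Therefore
$$F(t)=\mathbb E\log A^t_{n_T}(Z,X^t)-\mathbb E\log B^t_{n_T}(U,X^t).$$
Let $\gamma(t)$ and $\beta(t)$ be the analogues of $\gamma$ and $\beta$ after erasure. Write each cross-entropy as a divergence plus a conditional entropy. The term $H(X^t\mid\Psi,T)$ cancels, leaving
$$F(t)=\beta(t)-\gamma(t)+H(U\mid\Psi,T,X^t)-H(Z\mid\Psi,T,X^t).$$
For $0\le t\le\varepsilon$, data processing gives $\gamma(t)\le\gamma$ and $H(Z\mid\Psi,T,X^t)\le h$. Thus
$$F(t)\ge\beta(t)+H(U\mid\Psi,T,X^t)-\gamma-h.\tag{8}$$
Add (8) at $t=0$ and at $t=\varepsilon$. Using $F(0)+F(\varepsilon)=2F(\varepsilon/2)$ and (7), we obtain
$$\beta+g+2\gamma\le2\delta.\tag{9}$$

Inequality (8) also gives $F(\varepsilon/2)+\gamma\ge-h$. Together with (5) and (6), this yields
$$(4J-3)\ell\,\mathbb E\hat K\le Ih+6JK\ell+\Delta.\tag{10}$$

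**Step 3: a matching for each value.** Apply Lemma 1 conditionally on $(\Psi,T,Z)$, with $V=U$ and $\mu=p_Z^{\otimes n_T}$. By the chain rule, the mean of the divergence term is at most $\gamma$. Apply the lemma again conditionally on $(\Psi,T,U)$, with $V=Z$ and $\mu=q_U^{\otimes n_T}$. The two applications give
$$\varepsilon H(U\mid\Psi,T,Z)\le g+\gamma,\qquad\varepsilon H(Z\mid\Psi,T,U)\le h+\beta.$$
By (9), these two conditional entropies sum to at most $3\delta/\varepsilon$.

Fix the value of $\Psi$, and let $P_i$ be the law of $(Z,U,X)$ given $\Psi$ and $T=i$. Under $P_i$, let $f(a)$ be a most probable value of $U$ given $Z=a$. Let $f'(u)$ be a most probable value of $Z$ given $U=u$. Put $\sigma_i(a)=f(a)$ if $f'(f(a))=a$, and $\sigma_i(a)=0$ otherwise.

The nonzero values of $\sigma_i$ are distinct, so $\sigma_i$ is a matching of true groups with fitted groups. If $U=f(Z)$ and $Z=f'(U)$, then $U=\sigma_i(Z)$. By (2), the probabilities $s_i=P_i(U\ne\sigma_i(Z))$ satisfy
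$$\mathbb E\,s_T\le3\delta/\varepsilon.\tag{11}$$

**Step 4: one matching serves all values.** The matching $\sigma_i$ may depend on $i$, and the frequencies $n_i$ may differ. We compare two values through the number of labels that both possess.

Still with $\Psi$ fixed, let $\gamma_i$ and $\beta_i$ be the divergences at $T=i$ whose means define $\gamma$ and $\beta$. Let $e_i$ be the error probability of the Bayes classifier of $Z$ from $X$ under $A_{n_i}$. By (2), $\mathbb E\,e_T\le H(Z\mid T,X)\le h$.

Take two indices $i,i'$ and put $m=\min(n_i,n_{i'})$. Let $\varphi$ be the Bayes classifier for $A_m$, applied to the first $m$ labels. Its error probability $e_*$ under $A_m$ is $e_i$ or $e_{i'}$. The laws $A_m$ and $B_m$ are marginals of the corresponding laws of lengths $n_i$ and $n_{i'}$. So (3) gives
$$\sqrt{P_i(\varphi\ne Z)}\le\sqrt{\gamma_i}+\sqrt{e_*},$$
and likewise for $i'$.

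The event $E=\{U\ne\sigma_{i'}(\varphi)\}$ depends only on $U$ and the first $m$ labels. It is contained in $\{U\ne\sigma_{i'}(Z)\}\cup\{\varphi\ne Z\}$. Passing from $P_i$ to $B_m$, and then to $P_{i'}$, by (3), we get
$$\sqrt{P_i(E)}\le\sqrt{\beta_i}+\sqrt{\beta_{i'}}+\sqrt{s_{i'}}+\sqrt{\gamma_{i'}}+\sqrt{e_*}.$$
Conversely, $\{U\ne\sigma_{i'}(Z)\}\subset E\cup\{\varphi\ne Z\}$. Hence
$$\sqrt{P_i(U\ne\sigma_{i'}(Z))}\le\sqrt{\gamma_i}+\sqrt{\gamma_{i'}}+\sqrt{\beta_i}+\sqrt{\beta_{i'}}+\sqrt{s_{i'}}+2\sqrt{e_i+e_{i'}}.$$

For every $i'$, the distance $d(\hat\pi,\pi^*)$ is at most the number of $i$ with $U_i\ne\sigma_{i'}(Z_i)$. Take $i$ and $i'$ independent and uniform, and average over $\Psi$ as well. Minkowski's inequality and (11) give
$$\sqrt{\mathbb E\,d(\hat\pi,\pi^*)/I}\le2\sqrt\gamma+2\sqrt\beta+\sqrt{3\delta/\varepsilon}+2\sqrt{2h}.$$
By the Cauchy–Schwarz inequality and (9),
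$$\sqrt\gamma+\sqrt\beta\le\sqrt{\tfrac32(2\gamma+\beta)}\le\sqrt{3\delta}.$$
Now use $h\le\delta$, $(x+y)^2\le2x^2+2y^2$ and $2(2\sqrt3+2\sqrt2)^2<80$. We conclude that
$$\mathbb E\,d(\hat\pi,\pi^*)\le(80+6/\varepsilon)\,(Ih+7JK\ell+\Delta).\tag{12}$$

**Step 5: comparison with an arbitrary method.** Let $\tilde\pi$ be any function of the thinned data $\mathbf X^\varepsilon=(X_i^\varepsilon)_i$, and let $R'$ be its risk under the elementary prior. The identity (4) also holds with thinned labels, and $H(\mathbf X^\varepsilon)\le\sum_iH(X_i^\varepsilon)$. Therefore
$$Ih=\sum_iH(Z_i\mid X_i^\varepsilon)\le H(Z_1,\dots,Z_I\mid\mathbf X^\varepsilon)+K\ell.$$

An optimal matching of the true groups with those of $\tilde\pi$ takes at most $(I+1)^K$ values, so its entropy is at most $K\ell$. Together with $\mathbf X^\varepsilon$, it determines guesses $\tilde Z_i\in\{0,\dots,K\}$ whose error probabilities $\tilde e_i$ sum to $R'$. Fano's inequality gives
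$$H(Z_i\mid\tilde Z_i)\le h_2(\tilde e_i)+\tilde e_i\log K\le\tilde e_i\log(eK/\tilde e_i).$$
Summing and using concavity,
$$Ih\le R'\log(eKI/R')+2K\ell.\tag{13}$$

**Conclusion.** Let $Q$ be a mixture of elementary priors, and let $\tilde\pi$ attain $R=R_\varepsilon(Q)$. For each component, insert (13) into (12) and (10), and then average over the components. The function $(R',K)\mapsto R'\log(eKI/R')$ is jointly concave, so its mean is at most $R\log(e\bar KI/R)$.

With $\Delta=0$, the first bound of (b) follows from $7J+2\le8J$. The second follows from $6J+2\le7J$ and $4J-3\ge5J/2$. ∎

### A.3 Proof of Proposition 1

The number of tables was bounded in Step 1. One of them is the table of $\pi^*$. Let $\pi$ be the partition built from it, so that $K(\pi)\le K$.

The assignment minimizes the cost of each value, and refitting $v$ and $q$ to $\pi$ can only lower the total. Hence
$$\lambda\Gamma(\pi)+\Phi(\pi)\le\lambda\Gamma(\pi^*)+\Phi(\pi^*).$$
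By (1), $c_\varepsilon(\pi)-c_\varepsilon(\pi^*)\le(J-1+\lambda)K\ell\le2JK\ell$. The proof of Theorem 1 now applies to the output with $\Delta=2JK\ell$. ∎

### A.4 Proof of Corollary 1

Assign each value to a group maximizing $w_ap_a^\varepsilon(X_i^\varepsilon)$. The error probability is at most
$$\sum_{a<b}\sum_x\min\big(w_ap^\varepsilon_a(x),w_bp^\varepsilon_b(x)\big).$$
Use $\min(u,u')\le u^su'^{1-s}$ and optimize $s$ for each pair. The inner sum is then at most $(w_a+w_b)e^{-y}$. Thus $R\le IKe^{-y}$. Since $x\mapsto x\log(eKI/x)$ increases on $[0,KI]$, Theorem 1 gives the claim. ∎

### A.5 Proof of Theorem 2

The assumptions imply $m\to\infty$ and $\ell=o(I)$. Let $G_a^*$ be the true groups. For a set $V$ of values, let $W(V)$ be its contribution to $W$ when it forms a group. We first show that four events have probability tending to one.

**(i)** *For some deterministic $\rho=\rho_I\to0$, we have $d(\hat\pi,\pi^*)\le\rho I$.* This follows from Corollary 1 and Markov's inequality.

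**(ii)** *In every subset of a true group, each class count is within $\sqrt{mI}$ of its mean.* By Hoeffding's inequality, this fails with probability at most $2JK\,2^Ie^{-2I}$.

**(iii)** *For all $i$ and all $b\ne Z_i$, we have $\log(p_{Z_i}(X_i)/p_b(X_i))>\eta'm$.* Here $\eta'>0$ is fixed so that $(1+\eta)(C-\eta')>C$. By Chernoff's bound, this fails with probability at most $IKe^{-m(C-\eta')}\to0$.

**(iv)** *Every set $V$ with $1\le|V|\le\rho I$ satisfies $f(V)\ge\ell$*, where
$$f(V)=5\lambda J\ell+\lambda\log\frac{(\omega I/2)^{|V|}}{|V|!}+W(V)+\sum_{i\in V}\log p_{Z_i}(X_i).$$
To see this, note that $e^{-W(V)}$ is a probability distribution on the labels of $V$. Using $\binom Is\le I^s/s!$ and $s!\le(\rho I)^s$, we get for large $I$
$$\mathbb E\sum_Ve^{-f(V)}\le e^{-10\ell}\sum_{s\ge1}\big[(2/\omega)^\lambda\rho^{\lambda-1}\big]^s\le e^{-10\ell}.$$
Markov's inequality gives (iv).

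Assume now that all four events hold and that $I$ is large. By (i), $\hat\pi$ has main groups $G_1,\dots,G_K$ with $|G_a\triangle G_a^*|\le\rho I$. Its remaining groups $V_1,\dots,V_k$ contain at most $\rho I$ values in total. By (ii), the class proportions in $G_a$ are $p_a+o(1)$.

Adding an instance of class $j$ to a group with counts $(N_j)$ and total $N$ increases $W$ by $-\log((N_j+1)/(N+J))$. Suppose that a value $i\in G_a^*$ lies in $G_b$, with $b\ne a$. By (iii), moving it to $G_a$ changes $W$ by
$$-\log\frac{p_a(X_i)}{p_b(X_i)}+o(m)\le-\eta'm+o(m).$$
The other terms of $c_\varepsilon$ change by $O(1)$. This contradicts optimality, so $G_a\subset G_a^*$ for every $a$.

Let $G$ be $G_a$ or $G_a^*$, with $N$ instances and class proportions $q$. Stirling's formula gives
$$W(G)=-\sum_{i\in G}\log p_a(X_i)-N\,D(q\|p_a)+\tfrac{J-1}2\log N+O(1).$$
By (ii), $N\,D(q\|p_a)\le N\sum_j(q(j)-p_a(j))^2/p_a(j)=O(1)$. Therefore
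$$W(G_a)-W(G_a^*)=\sum_{i\in G^*_a\setminus G_a}\log p_a(X_i)+O(1).$$
Moreover, $|G_a^*|!/|G_a|!\ge(\omega I/2)^{|G_a^*\setminus G_a|}$. Summing over the groups and using (iv),
$$c_\varepsilon(\hat\pi)-c_\varepsilon(\pi^*)\ge\sum_{l=1}^kf(V_l)-O(1)\ge k\ell-O(1),$$
where the constant does not depend on $k$. Optimality forces $k=0$, and so $\hat\pi=\pi^*$. ∎

### A.6 Proof of Theorem 3

Choose $K\ge2$ with $h_2(1/(K+1))<\theta^4/32$. The first true group has $\lceil(1-\theta)I\rceil$ values and gives probability $1/2$ to class 1. The other groups share the remaining values as evenly as possible. Their probabilities of class 1 are fixed distinct numbers in $(0,1)\setminus\{1/2\}$. We may take $\omega=\theta/K$. Let $f_i$ be the observed proportion of class 1 for value $i$, and put $k=K(\pi_0)$.

**The cost of a split.** A partition into $k+1$ groups is obtained from one into $k$ groups by extracting its smallest group, which has at most $I/(k+1)$ values. There are at most $e^{Ih_2(1/(k+1))}$ subsets of such size. Hence
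$$\log B(I,k+1)-\log B(I,k)\le Ih_2\big(\tfrac1{k+1}\big)+\log2.$$

**The gain of a split.** Let $G$ be a group of $\pi_0$. Let $\bar f$ be the mean of the $f_i$ over $G$, and put $s=\sum_{i\in G}|f_i-\bar f|$. If $s>0$, split $G$ into $G_+=\{f_i>\bar f\}$ and its complement $G_-$. The mean of each part differs from $\bar f$ by $s/(2|G_\pm|)$. By Pinsker's inequality, $\Phi$ decreases by at least
$$2m\,\frac{s^2}4\Big(\frac1{|G_+|}+\frac1{|G_-|}\Big)\ge\frac{2ms^2}I.$$
By (1), $W$ decreases by at least this amount minus $2\ell$. Since $\pi_0$ is optimal, every one of its groups satisfies
$$2ms^2/I\le Ih_2\big(\tfrac1{k+1}\big)+2\ell+\log2.\tag{14}$$

**There are at least $K$ groups.** Let $\kappa$ be the least gap between the true probabilities of class 1. Since $m\to\infty$, with probability tending to one at least half the values of each true group have $f_i$ within $\kappa/4$ of their true probability.

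If $k<K$, each true group has at least $\omega I/(2K)$ such values in a single group of $\pi_0$. Two true groups must then use the same group $G$, for which $s\ge\omega\kappa I/(4K)$. The left side of (14) is at least a positive constant times $mI$, while the right side is $O(I)$. This is impossible for large $m$, so $k\ge K$.

**The first true group is fragmented.** In that group, the variables $\sqrt m(f_i-1/2)$ are independent and identically distributed. Their distribution function converges uniformly to that of $N(0,1/4)$, whose density is below $0.8$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one no interval of length $\theta/(2\sqrt m)$ contains more than $\theta I/2$ of these $f_i$.

Suppose that a group $G$ of $\pi_0$ contains at least $\theta I$ values of the first true group. At least $\theta I/2$ of them are farther than $\theta/(4\sqrt m)$ from $\bar f$, so $s\ge\theta^2I/(8\sqrt m)$. The left side of (14) is then at least $\theta^4I/32$. The right side is at most $Ih_2(1/(K+1))+o(I)$, which is a contradiction.

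Any matching therefore retains fewer than $\theta I$ values of the first true group. The other true groups have at most $\theta I$ values in all, and the claim follows. ∎

### A.7 Proof of Theorem 4

Under $Q_0$ there is one group and the labels are fair, so $R_\varepsilon(Q_0)=0$. Under $Q_1$ each value joins one of two groups by a fair coin, and its class label equals its group. Guessing the erased labels shows that $R_\varepsilon(Q_1)\le\varepsilon I/2$.

Both priors are exchangeable, and the data have the same law under both. The true partition is the trivial one under $Q_0$, and the partition by observed class under $Q_1$. The distance between these two partitions is the smaller class count, whose mean is at least $(I-\sqrt I)/2$. By the triangle inequality, the risks of $\tilde\pi$ under $Q_0$ and $Q_1$ sum to at least this quantity. ∎
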